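\documentclass[a4paper,12pt,abstract=true]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\hT}{\widehat T}
\newcommand{\st}{\le_{\mathrm{st}}}
\newcommand{\ior}{\mathrm{ior}}
\newcommand{\fin}{\hspace*{\fill}$\Diamond$}

\begin{document}

\title{How pooling changes the degree of robustness of a risk measure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The premium per contract in a collective of $N$ independent risks can be estimated from $n$ observed claims by applying a risk measure to the $N$-fold convolution of the empirical distribution. We determine how robust this estimator is. For every law-invariant monetary risk measure and $N\to\infty$, robustness w.r.t.\ a convex gauge of moderate growth is equivalent to a strong law of large numbers. If $N$ is at least of order $n$, both are decided by the effect of a single outlier. For $N=n$, a coherent risk measure becomes as robust as the mean if and only if it is finite at the Poisson distribution. For $N\asymp n^\gamma$, $0<\gamma<1$, we compute the index of robustness for every convex risk measure of index $\beta>0$. It equals $\gamma+(1-\gamma)\beta$ in the coherent case, but in general it can be as small as $\max\{\gamma,\beta/(1+\beta)\}$. Thus pooling can make an estimator less robust.
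\end{abstract}

\section{Introduction}\label{sec:intro}

Let $L^\infty$ be the space of bounded random variables on an atomless probability space. By a {\em risk measure} we mean a law-invariant map $\cR:L^\infty\to\R$ which is nondecreasing and satisfies $\cR(0)=0$ and $\cR(Y+c)=\cR(Y)+c$ for $c\in\R$. It is {\em coherent} if it is also convex and positively homogeneous. By law invariance, $\cR$ can be applied to bounded random variables on any probability space, and to the elements of the set $\cM_1^\infty$ of compactly supported probability measures on $\R$. It is monotone for the usual stochastic order $\st$.

Let $X_1,X_2,\ldots$ be the coordinate projections on $\R^\N$, let $\pr^\mu:=\mu^{\otimes\N}$, and let $\widehat m_n$ be the empirical measure of $X_1,\ldots,X_n$. For a sequence $(N_n)$ in $\N$, the individual premium in a collective of $N_n$ i.i.d.\ risks and its plug-in estimator are
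\[
 T_n(\mu):=\cR(\mu^{*N_n})/N_n\qquad\mbox{and}\qquad \hT_n:=T_n(\widehat m_n).
\]
The estimator is defined whatever the distribution of the data is. As a function of the sample $x\in\R^n$ it is given by
\begin{equation}\label{eq:estimator}
 \hT_n(x)=\cR(S_{N_n}(x))/N_n,\qquad S_N(x):=x_{I_1}+\cdots+x_{I_N},
\end{equation}
where $I_1,I_2,\ldots$ are independent and uniform on $\{1,\ldots,n\}$.

The following notions are taken from Z\"ahle \cite[Sections 1 and 3.1]{Z}. They build on \cite{Hampel,KSZ12,KSZ14}. We write $\rho_{\rm P}$ for the Prohorov metric and set $\psi_q(x):=(1+|x|)^q$. For continuous $\psi:\R\to[1,\infty)$, let $\cM_1^\psi$ be the set of probability measures $\mu$ on $\R$ with $\int\psi\,d\mu<\infty$.

\begin{definition}\label{def:robust}
(i) A set $\Theta_0\subset\cM_1^\psi$ is locally uniformly $\psi$-integrating if, given $\mu_1\in\Theta_0$ and $\varepsilon>0$, one can choose $\delta,a>0$ so that $\int\psi\one_{\{\psi\ge a\}}\,d\mu_2\le\varepsilon$ for all $\mu_2\in\Theta_0$ with $\rho_{\rm P}(\mu_1,\mu_2)\le\delta$.

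(ii) We call $(\hT_n)$ $\psi$-robust on $\Theta\subset\cM_1^\psi$ if the maps $\mu\mapsto\pr^\mu\circ\hT_n^{-1}$, $n\in\N$, are $(\rho_{\rm P},\rho_{\rm P})$-equicontinuous on every locally uniformly $\psi$-integrating subset of $\Theta$.

(iii) The index of robustness is
\[
 \ior(T_n):=1/\inf\{q\ge0:\,(\hT_n)\mbox{ is $\psi_q$-robust on }\cM_1^\infty\}\in[0,\infty].
\]
\end{definition}

Without pooling, that is, for $N_n\equiv1$, the robustness of convex risk measures is well understood. Call $\cR$ {\em $p$-bounded}, $p\in[1,\infty)$, if it is bounded on $\{Y\in L^\infty:\|Y\|_p\le c\}$ for some $c>0$, and set
\[
 \beta(\cR):=\sup\{1/p:\,\cR\mbox{ is $p$-bounded}\}\in[0,1]\qquad(\sup\emptyset:=0).
\]
A convex risk measure is $p$-bounded if and only if it is $\|\cdot\|_p$-continuous at $0$. For convex $\cR$, the number $\beta(\cR)$ is therefore the index of qualitative robustness of Kr\"atschmer, Schied and Z\"ahle \cite[Theorem 2.10 and Equation (2.16)]{KSZ14}; see also \cite{KM}.

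Z\"ahle's definition admits functionals that depend on the sample size, and he illustrates this by the premium $T_n$ with $N_n=n$ and $\cR$ the Average Value at Risk \cite[Example 3.9 and Lemma 3.10]{Z}. In that example the index is $1$ both before and after pooling. The example does not tell whether the pooled estimator inherits its index from the risk measure or from the mean. We therefore ask: {\em how does the degree of robustness of $(\hT_n)$ depend on the risk measure and on the size of the collective?}

For $N_n=n$ the answer is that all risk measures with $\beta(\cR)>0$ yield the same index, namely $1$. On the finer scale of gauge functions they still differ. A positively homogeneous risk measure yields a $\psi_1$-robust estimator if and only if it stays bounded on the truncations of a Poisson variable and on their negatives. Without homogeneity, the smallest moderate convex gauge that works for all $\cR$ with $\beta(\cR)>0$ grows like $|x|\log|x|/\log\log|x|$. Both results follow from a criterion that involves only the sample $(M,0,\ldots,0)$ and needs neither convexity nor continuity of $\cR$.

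For $N_n\asymp n^\gamma$ with $0<\gamma<1$, a single outlier no longer decides. Here we obtain a formula for the index for every convex $\cR$ with $\beta=\beta(\cR)>0$. It implies
\begin{equation}\label{eq:range}
 \max\Big\{\gamma,\frac{\beta}{1+\beta}\Big\}\,\le\,\ior(T_n)\,\le\,\gamma+(1-\gamma)\beta,
\end{equation}
and every value in this interval occurs. Coherent risk measures attain the upper bound, and shortfall risk measures with power loss attain the lower bound. For instance, the index of the quadratic shortfall risk measure falls from $1/2$ to $1/3$ in collectives of size $n^{1/4}$. We also identify all functions of $\gamma$ that arise as an index in this way.

The closest earlier work on the estimator (\ref{eq:estimator}) is that of Lauer and Z\"ahle \cite[Theorem 2.3]{LZ}. They prove a strong law with rates and a central limit theorem. They assume that $N_n/n$ has a positive finite limit, that $\mu$ has more than two moments, and that $\cR$ is positively homogeneous and H\"older continuous at the normal distribution. We give no rates, but we obtain necessary and sufficient conditions for the strong law; for $N_n=n$ and the usual coherent risk measures, one moment is enough. The behavior of the true premium in large collectives is studied in \cite{FK,KLS,Nendel}. The idea of testing the continuity of an estimator only on empirical measures goes back to Hampel \cite{Hampel}, and for convex $\cR$ and $N_n\equiv1$ the reduction of robustness to continuity at $0$ is due to \cite{KSZ14}. Our Poisson condition is an analogue of the Kruglov property in the theory of independent sums in rearrangement invariant spaces \cite{AS,Braverman}.

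The general criteria are stated in Section \ref{sec:criteria} and proved in Section \ref{sec:proofs}. In Section \ref{sec:examples} we apply them, first to $N_n=n$ and then to $N_n\asymp n^\gamma$. Two remarks precede this.

\begin{remark}\label{rem:basic}
The function $\hT_n$ on $\R^n$ is symmetric and coordinatewise nondecreasing, and it commutes with the addition of constants. Hence it is $1$-Lipschitz for the maximum norm, and $\mu\mapsto\pr^\mu\circ\hT_n^{-1}$ is weakly continuous for each $n$; cf.\ \cite[Theorem 2.5]{Z}. So only large $n$ matter in Definition \ref{def:robust}.

We will use two facts from \cite[Theorem 3.8]{Z}. Recall that $\psi$-weak convergence is weak convergence together with convergence of the integrals of $\psi$, and let $\cM_1^\infty\subset\Theta\subset\cM_1^\psi$. If $T:\Theta\to\R$ is $\psi$-weakly continuous, then $(T(\widehat m_n))$ is $\psi$-robust on $\Theta$. If $(\hT_n)$ is $\psi$-robust on $\Theta$ and converges in $\pr^\mu$-probability to $T(\mu)$ for all $\mu\in\Theta$, then $T$ is $\psi$-weakly continuous.\fin
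\end{remark}

\begin{remark}
The proof of \cite[Lemma 3.10]{Z} rests on the equicontinuity of the functionals $T_n$. That approach cannot give our results. Let $\cR(Y)=\ex[Y]+\|(Y-\ex[Y])^+\|_p$ with $p>1$, and $\mu_s:=(1-s)\delta_0+s\delta_{s^{-1/p}}$. As $s\downarrow0$ we have $\mu_s\to\delta_0$ $\psi_q$-weakly for all $q<p$, whereas $\cR(\mu_s^{*N})\ge\cR(\mu_s)\to1$. So none of the functionals $T_n$ is $\psi_q$-weakly continuous. Nevertheless $(\hT_n)$ is $\psi_1$-robust for $N_n=n$, by Theorem \ref{thm:poisson}.\fin
\end{remark}

\section{Exact criteria for robustness}\label{sec:criteria}

A {\em moderate gauge} is a function $\psi(x)=1+\Psi(|x|)$, where $\Psi:[0,\infty)\to[0,\infty)$ is convex, $\Psi(0)=0$, $\Psi(1)=1$, and for some $D\ge1$
\begin{equation}\label{eq:moderate}
 \Psi(su)\le s^D\,\Psi(u)\quad\mbox{for all }s\ge1,\ u\ge0.
\end{equation}
Two gauges whose ratio is bounded away from $0$ and $\infty$ define the same notion of robustness. In this sense the moderate gauges include $\psi_q$, $q\ge1$, and all Young functions with the $\Delta_2$-property. For $x\in\R^n$ we set
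\[
 \|x\|_\Psi:=\inf\Big\{c>0:\,\frac1n\sum_{i=1}^n\Psi(|x_i|/c)\le1\Big\},
\]
and we write $\|x\|_q$ when $\Psi(u)=u^q$. Let $M_n:=\Psi^{-1}(n)$, so that $(M_n,0,\ldots,0)$ has norm $1$. Throughout, $B_{N,t}$ is a binomial random variable with $N$ trials and success probability $t$.

\begin{theorem}\label{thm:equivalence}
Let $\cR$ be any risk measure and $\psi$ a moderate gauge, and assume that $N_n\to\infty$. Then the following conditions are equivalent:
\begin{itemize}
 \item[(a)] $(\hT_n)$ is $\psi$-robust on $\cM_1^\psi$.
 \item[(b)] $(\hT_n)$ is $\psi$-robust on $\cM_1^\infty$.
 \item[(c)] $\hT_n\to\int x\,\mu(dx)$ $\pr^\mu$-a.s.\ for every $\mu\in\cM_1^\psi$.
 \item[(d)] $\hT_n\to\int x\,\mu(dx)$ in $\pr^\mu$-probability for every $\mu\in\cM_1^\psi$.
 \item[(e)] $\omega(\varepsilon):=\limsup_{n\to\infty}\sup\{|\hT_n(x)|:x\in\R^n,\,\|x\|_\Psi\le\varepsilon\}$ tends to $0$ as $\varepsilon\downarrow0$.
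\end{itemize}
Moreover, $\ior(T_n)\le1$.
\end{theorem}

If these conditions hold, we simply call $(\hT_n)$ {\em $\psi$-robust}.

\begin{remark}
Some restriction on the growth of $\psi$ is needed. For the entropic risk measure $\cR(Y)=\log\ex[e^Y]$ we have $\hT_n=\log\int e^x\,\widehat m_n(dx)$ for any $N_n$. This estimator is $\psi$-robust for $\psi(x)=e^{|x|}$ by Remark \ref{rem:basic}, but it violates (d). Note also that (c) concerns convergence to the net premium. For unbounded claims it may hold although the true premium is infinite.\fin
\end{remark}

For large collectives it is enough to check (e) on samples with one nonzero entry.

\begin{theorem}\label{thm:outlier}
Let $\cR$ be any risk measure and $\psi$ a moderate gauge, and assume that $\inf_nN_n/n>0$. Then $(\hT_n)$ is $\psi$-robust if and only if, for both signs,
\begin{equation}\label{eq:outlier}
 \lim_{\varepsilon\downarrow0}\,\limsup_{n\to\infty}\,\frac{|\cR(\pm\varepsilon M_nB_{N_n,1/n})|}{N_n}\,=\,0.
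\end{equation}
\end{theorem}

For $N_n\asymp n^\gamma$ with any $\gamma\in(0,1)$, condition (\ref{eq:outlier}) is not sufficient; see Remark \ref{rem:one}. In this range the index is governed by the response of $\cR$ to rare large losses of all frequencies. Set
\[
 h(\theta):=\sup\big\{y\ge0:\,\cR(s^{-y}B_{1,s})=O(s^{-\theta})\mbox{ as }s\downarrow0\big\},\qquad\theta\ge0.
\]

\begin{theorem}\label{thm:formula}
Let $\cR$ be a convex risk measure. Then $h(0)=\beta(\cR)$, the function $h$ is nondecreasing, and $h(\theta)-\theta$ is nonnegative and nonincreasing. If $\beta(\cR)>0$ and $N_n\asymp n^\gamma$ for some $\gamma\in(0,1)$, then
\begin{equation}\label{eq:formula}
 \ior(T_n)\,=\,\inf_{\theta\ge\theta_\gamma}\frac{h(\theta)}{1+\theta}\,,\qquad\mbox{where }\ \theta_\gamma:=\frac{\gamma}{1-\gamma}\,.
\end{equation}
\end{theorem}

A less explicit formula, valid for all convex $\cR$ and all $N_n\to\infty$, is given in Lemma \ref{lem:dyadic}. The last theorem of this section says that pooling never costs more than one moment. It also shows that the lower bound in (\ref{eq:range}) holds without convexity.

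\begin{theorem}\label{thm:onemoment}
Let $\cR$ be a $p$-bounded risk measure, and assume that $N_n\to\infty$. Then $(\hT_n)$ is $\psi_q$-robust for $q=p+1$, and also for every $q>1$ with $n^{1/q}=o(N_n)$.
\end{theorem}

\section{Examples}\label{sec:examples}

We begin with two elementary estimates. If $\cR$ is $p$-bounded, then $Y\le a+(Y-a)^+$ shows that there are $c,C>0$ such that for all bounded $Y\ge0$ and all $a\ge0$
\begin{equation}\label{eq:pbounded}
 \|(Y-a)^+\|_p\le c\quad\Longrightarrow\quad|\cR(\pm Y)|\le a+C.
\end{equation}
Further, for $k=1,\ldots,N$,
\begin{equation}\label{eq:binomial}
 \Big(\frac13\min\Big\{1,\frac{Nt}{k}\Big\}\Big)^k\,\le\,\pr[B_{N,t}\ge k]\,\le\,\frac{(Nt)^k}{k!}\,.
\end{equation}
The upper bound is a union bound. For the lower bound, form $k$ disjoint groups of $\lfloor N/k\rfloor\ge N/(2k)$ trials. Each group contains a success with probability at least $1-e^{-Nt/(2k)}\ge\frac13\min\{1,Nt/k\}$.

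Our standard example of a convex risk measure that is not coherent is the shortfall risk measure \cite{FS} with power loss,
\[
 \cR_p(Y):=\inf\{a\in\R:\,\|(Y-a+1)^+\|_p\le1\},\qquad p\ge1.
\]
If $\|Y\|_p\le1$, then $\cR_p(\pm Y)\le1$ and so $|\cR_p(Y)|\le1$ by convexity. Thus $\cR_p$ is $p$-bounded. The definition also gives
\begin{equation}\label{eq:shortfall}
 \cR_p(MB_{1,s})\,\ge\,M-s^{-1/p}\qquad\mbox{for }M\ge0,\ s\in(0,1].
\end{equation}

\subsection{Collectives of the same size as the sample}

In this subsection $N_n=n$, as in \cite[Example 3.9]{Z}. We write $B_n:=B_{n,1/n}$, and $\Pi$ denotes a Poisson random variable with mean $1$.

\begin{theorem}\label{thm:poisson}
Let $\cR$ be a positively homogeneous risk measure, and set $r_n:=\cR(B_n)-\cR(-B_n)$.
\begin{itemize}
 \item[(i)] For a moderate gauge $\psi$, the sequence $(\hT_n)$ is $\psi$-robust if and only if $r_n=O(n/M_n)$. In particular, $\ior(T_n)=1-\limsup_{n}\log r_n/\log n$.
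 \item[(ii)] The sequence $(\hT_n)$ is $\psi_1$-robust if and only if $\sup_{k\in\N}|\cR(\pm(\Pi\wedge k))|<\infty$ for both signs. This is the case whenever $\beta(\cR)>0$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) We have $r_n=|\cR(B_n)|+|\cR(-B_n)|$, so the first claim is Theorem \ref{thm:outlier}. Since $\pr[B_n=0]\le1/e$, we have $1-B_n\st B_n$, and hence $1\le r_n\le2n$. The formula for the index now follows by taking $M_n=n^{1/q}$, $q\ge1$, and using $\ior(T_n)\le1$.

(ii) By (i), $\psi_1$-robustness means that $(r_n)$ is bounded. For $j\ge1$ we have $\pr[B_n\ge j]\le1/j!\le\pr[\Pi\ge j-1]$, and so $B_n\st1+(\Pi\wedge n)$. Conversely, $\pr[B_n\ge j-1]\to\pr[\Pi\ge j-1]>\pr[\Pi\ge j]$, and so $\Pi\wedge k\st1+B_n$ for fixed $k$ and large $n$. This proves the equivalence. If $\cR$ is $p$-bounded, then $|\cR(Y)|\le C\|Y\|_p$ by homogeneity, and $\|\Pi\|_p<\infty$.
\end{proof}

\begin{example}
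(i) The Value at Risk at any level in $(0,1)$ is $1$-bounded by Markov's inequality. So the pooled estimator is $\psi_1$-robust and has index exactly $1$, just as for the Average Value at Risk. The advantage in qualitative robustness that the Value at Risk has without pooling \cite{CDS} disappears.

(ii) The Entropic Value at Risk $\cR(Y)=\inf_{z>0}z^{-1}\log(\ex[e^{zY}]/\alpha)$, $\alpha\in(0,1)$, is coherent \cite{AJ}. From $\ex[e^{zB_{1,s}}]\ge\max\{1,se^z\}$ we get $\cR(B_{1,s})\ge\log\alpha/\log s$ for $s\le\alpha$, so that $\beta(\cR)=0$. The choice $z=1$ gives $|\cR(\pm(\Pi\wedge k))|\le e-1-\log\alpha$. Hence pooling raises the index from $0$ to $1$.

(iii) For $\kappa\in(0,1]$ let $\cR$ be the coherent distortion risk measure with the concave distortion $g(s)=(1+\frac12\log(1/s))^{-\kappa}$. That is, $\cR(Y)=\int_0^\infty g(\pr[Y>y])\,dy$ for $Y\ge0$. Again $\beta(\cR)=0$. By (\ref{eq:binomial}) we have $r_n\asymp\sum_{k\le n}(k\log(k+1))^{-\kappa}$, and so $\ior(T_n)=\kappa$. For $\kappa=1$ we have $r_n\to\infty$, so the index is $1$ although $(\hT_n)$ is not $\psi_1$-robust.\fin
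\end{example}

Without homogeneity a logarithmic factor appears. Let $\Lambda(v):=\log v/\log\log v$ for $v\ge e^e$ and $\Lambda(v):=e$ for $0\le v<e^e$, and set
\[
 \Psi_*(u):=\frac1e\int_0^u\Lambda(v)\,dv,\qquad\psi_*(x):=1+\Psi_*(|x|).
\]
Since $\Lambda$ is nondecreasing and $\Lambda(v)/v$ is nonincreasing, $\psi_*$ is a moderate gauge with $D=2$. Moreover $\Psi_*(u)\asymp u\Lambda(u)$ and $\Psi_*^{-1}(n)\asymp n/\Lambda(n)$.

\begin{theorem}\label{thm:gauge}
For every risk measure with $\beta(\cR)>0$, the sequence $(\hT_n)$ is $\psi_*$-robust and $\ior(T_n)=1$. For $\cR=\cR_p$, $p\ge1$, and a moderate gauge $\psi$, it is $\psi$-robust if and only if $\psi_*/\psi$ is bounded.
\end{theorem}

\begin{proof}
Let $\cR$ be $p$-bounded, $M_n=\Psi_*^{-1}(n)$, $\varepsilon\le1$ and $k:=\lceil3p\Lambda(n)\rceil$. Then $k!=n^{3p+o(1)}$, and (\ref{eq:binomial}) yields $\|\varepsilon M_n(B_n-k)^+\|_p^p\le n^{2p}/k!\to0$. By (\ref{eq:pbounded}), $|\cR(\pm\varepsilon M_nB_n)|\le\varepsilon M_nk+C$ for large $n$. Since $M_nk=O(n)$, condition (\ref{eq:outlier}) holds. So $(\hT_n)$ is $\psi$-robust whenever $\psi_*/\psi$ is bounded, in particular for $\psi=\psi_q$, $q>1$.

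Now let $\cR=\cR_p$, assume that $(\hT_n)$ is $\psi$-robust, and let $M_n=\Psi^{-1}(n)$. For $k:=\lfloor\Lambda(n)/2\rfloor$ we have $\pr[B_n\ge k]\ge(3k)^{-k}=n^{-1/2+o(1)}$. Hence $\cR_p(\varepsilon M_nB_n)\ge\varepsilon M_nk-o(n)$ by (\ref{eq:shortfall}), and (\ref{eq:outlier}) forces $M_n=O(n/\Lambda(n))=O(\Psi_*^{-1}(n))$. By (\ref{eq:moderate}) we get $n=\Psi(M_n)=O(\Psi(\Psi_*^{-1}(n)))$. Thus $\psi_*/\psi$ is bounded.
\end{proof}

\subsection{Collectives that are smaller than the sample}

In this subsection $\cR$ is convex with $\beta=\beta(\cR)>0$. For $\gamma\in(0,1)$ let $\iota_\cR(\gamma)$ be the value of $\ior(T_n)$ for $N_n\asymp n^\gamma$. We call $\iota_\cR$ the {\em robustness profile} of $\cR$.

\begin{example}
If $\cR$ is coherent, then $h(\theta)=\beta+\theta$ by homogeneity, and (\ref{eq:formula}) gives
\[
 \iota_\cR(\gamma)=\gamma+(1-\gamma)\beta.
\]
For $\cR_p$ we have $h(\theta)\ge\max\{1/p,\theta\}$ by Theorem \ref{thm:formula}, with equality by (\ref{eq:shortfall}). Hence $\beta(\cR_p)=1/p$ and
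\[
 \iota_{\cR_p}(\gamma)=\max\{\gamma,1/(p+1)\}.
\]
So pooling strictly lowers the index of $\cR_p$ whenever $\gamma<1/p$, and the exponent $p+1$ in Theorem \ref{thm:onemoment} is optimal.\fin
\end{example}

\begin{theorem}\label{thm:profiles}
\begin{itemize}
 \item[(i)] For $\beta\in(0,1]$ and $\gamma\in(0,1)$, the values $\iota_\cR(\gamma)$ of the convex risk measures with $\beta(\cR)=\beta$ form exactly the interval in (\ref{eq:range}).
 \item[(ii)] A function $\iota:(0,1)\to(0,1]$ is the robustness profile of a convex risk measure with $\beta(\cR)>0$ if and only if $\inf\iota>0$, $\iota(\gamma)\ge\gamma$ for all $\gamma$, and both $\iota(\gamma)$ and $(1-\iota(\gamma))/(1-\gamma)$ are nondecreasing in $\gamma$.
\end{itemize}
\end{theorem}

The proof uses the convex risk measures
\[
 \cR_{a,u}(Y):=\sup_{0<v\le1}\big\{(1-v^a)\,\ex[Y]+v^a\,{\rm AV@R}_v(Y)-(v^{-u}-1)\big\}
\]
for $a\in[0,1]$ and $u\ge0$ with $a+u>0$. Here ${\rm AV@R}_v(Y)$ is the average of the quantile function of $Y$ over $(1-v,1)$.

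\begin{lemma}\label{lem:family}
We have $\beta(\cR_{a,u})=\min\{1,a+u\}$ and
\begin{equation}\label{eq:family}
 \iota_{\cR_{a,u}}(\gamma)=\max\Big\{\gamma+(1-\gamma)a\,,\,\frac{a+u}{1+u}\Big\}.
\end{equation}
If $\cR$ is the supremum of a family of these risk measures with $\inf(a+u)>0$, then $\beta(\cR)>0$ and $\iota_\cR$ is the infimum of their profiles.
\end{lemma}

\begin{proof}
Set $H(\theta):=\min_{\sigma\ge0}\{\sigma a+(1-\sigma)^++\max\{\theta,\sigma u\}\}$. For $Y=s^{-y}B_{1,s}$ with $s\in(0,1)$, and $v=s^\sigma$, we have
\[
 \ex[Y]=s^{1-y}\qquad\mbox{and}\qquad v^a\,{\rm AV@R}_v(Y)=s^{-y+\sigma a+(1-\sigma)^+}.
\]
If $y\le H(\theta)$, the first quantity is at most $s^{-\theta}$ and the second is at most $s^{-\theta}+v^{-u}$. Thus $\cR_{a,u}(Y)\le1+2s^{-\theta}$. If $y>H(\theta)$, the minimizing $\sigma$ shows that $s^\theta\cR_{a,u}(Y)\to\infty$. Hence $h=H$. The bound $1+2s^{-\theta}$ does not depend on $(a,u)$. So the function $h$ of a supremum is the infimum of the corresponding functions $H$.

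The expression in the definition of $H$ is piecewise linear in $\sigma$. Evaluating it at its kinks gives
\begin{equation}\label{eq:H}
 H(\theta)=\begin{cases}\min\{1+\theta-(1-a)\theta/u,\ a+u\},&\theta<u,\\ \theta+a,&\theta\ge u.\end{cases}
\end{equation}
Therefore $H(\theta)/(1+\theta)$ is nonincreasing on $[0,u]$ and nondecreasing on $[u,\infty)$. All claims now follow from Theorem \ref{thm:formula}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:profiles}]
(i) Theorem \ref{thm:formula} gives $\max\{\beta,\theta\}\le h(\theta)\le\beta+\theta$, and hence (\ref{eq:range}). For $u=\beta-a$ we have $\beta(\cR_{a,u})=\beta$. As $a$ runs from $0$ to $\beta$, the value (\ref{eq:family}) moves continuously from the lower to the upper bound.

(ii) Necessity of the first three conditions is clear from (\ref{eq:range}) and (\ref{eq:formula}). For the fourth, substitute $1+\theta=1/(\tau(1-\gamma))$ in (\ref{eq:formula}) to obtain
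\[
 \frac{1-\iota_\cR(\gamma)}{1-\gamma}\,=\,\sup_{0<\tau\le1}\tau\,\big(1-(h(\theta)-\theta)\big).
\]
For fixed $\tau$ the value $\theta$ increases with $\gamma$, and $h(\theta)-\theta$ is nonincreasing.

Conversely, let $\iota$ satisfy the four conditions. For $\gamma_0\in(0,1)$ put $u:=\gamma_0/(1-\gamma_0)$ and $a:=(\iota(\gamma_0)-\gamma_0)/(1-\gamma_0)\in[0,1]$. Then $a+u\ge\inf\iota$, and (\ref{eq:family}) reads
\[
 \iota_{\cR_{a,u}}(\gamma)=\max\Big\{1-(1-\gamma)\,\frac{1-\iota(\gamma_0)}{1-\gamma_0}\,,\ \iota(\gamma_0)\Big\}.
\]
By the two monotonicity conditions this is at least $\iota(\gamma)$, with equality at $\gamma=\gamma_0$. By Lemma \ref{lem:family}, the supremum of these risk measures over $\gamma_0$ has profile $\iota$.
\end{proof}

\begin{remark}\label{rem:one}
Fix $\gamma\in(0,1)$, let $N_n\asymp n^\gamma$, and let $\cR=\cR_{0,u}$ with $u>\theta_\gamma$. By (\ref{eq:H}) we can choose $q$ and $b$ with
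\[
 \iota_\cR(\gamma)=\frac{u}{1+u}\,<\,\frac1q\,<\,b\,<\,\frac{h(\theta_\gamma)}{1+\theta_\gamma}\,.
\]
Lemma \ref{lem:blowup} below gives $\cR(n^bB_{N_n,1/n})=O(N_n)$. By convexity, (\ref{eq:outlier}) holds with $M_n=n^{1/q}$. Yet $(\hT_n)$ is not $\psi_q$-robust. So Theorem \ref{thm:outlier} does not extend to any $\gamma<1$.\fin
\end{remark}

\section{Proofs of the results of Section \ref{sec:criteria}}\label{sec:proofs}

A general risk measure respects only the stochastic order and the addition of constants. Theorems \ref{thm:equivalence} and \ref{thm:outlier} therefore require comparisons of entire distributions, including their extreme tails. These are Lemmas \ref{lem:transfer} and \ref{lem:outlier}.

We use the following standard bounds; see \cite{Hoeffding}. If $\xi_1,\ldots,\xi_N$ are independent with values in $[0,M]$ and $\ex[\sum_j\xi_j]\le a$, then
\begin{equation}\label{eq:chernoff}
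 \pr\Big[\sum\nolimits_j\xi_j\ge s\Big]\le(ea/s)^{s/M}\quad\mbox{for }s\ge a,
\end{equation}
which is at most $e^{-s/M}$ for $s\ge e^2a$. If instead they take values in $[-K,K]$, then
\begin{equation}\label{eq:hoeffding}
 \pr\Big[\Big|\sum\nolimits_j(\xi_j-\ex[\xi_j])\Big|>\varepsilon N\Big]\le2e^{-\varepsilon^2N/(2K^2)}.
\end{equation}
Finally, $\pr[B_{N,t}\le Nt/4]\le e^{-9Nt/32}$.

For $x\in\R^n$ let $\overline x$ be the arithmetic mean and $|x|:=(|x_1|,\ldots,|x_n|)$. For a moderate gauge we have $v^{1/D}\le\Psi^{-1}(v)\le v$ for $v\ge1$, as well as $\|x\|_1\le\|x\|_\Psi$ and $\max_i|x_i|\le M_n\|x\|_\Psi$.

\subsection{Proof of Theorem \ref{thm:equivalence}}

The first lemma shows that the fluctuations caused by the bounded part of a sample can be dominated by those of a sample of small norm.

\begin{lemma}\label{lem:transfer}
For $K,\varepsilon>0$ there is $n_0\in\N$ with the following property. Let $n,N\ge n_0$, and let $x=y+z\in\R^n$ with $\max_i|y_i|\le K$ and $\|z\|_\Psi\le\varepsilon$. Then there is $w\in[0,\infty)^n$ with $\|w\|_\Psi\le4\varepsilon$ and
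\[
 |S_N(x)-N\overline x|\ \st\ 4\varepsilon N+S_N(w).
\]
\end{lemma}

\begin{proof}
Let $A:=\{|S_N(y)-N\overline y|>\varepsilon N\}$, $Z:=S_N(|z|)$ and $W:=Z+2KN\one_A$. Since $|\overline z|\le\varepsilon$, we have $|S_N(x)-N\overline x|\le2\varepsilon N+W$. So it suffices to find $w$ with
\begin{equation}\label{eq:transfer}
 \pr[W>s]\le\pr[S_N(w)>s]\quad\mbox{for all }s\ge2\varepsilon N.
\end{equation}
By (\ref{eq:hoeffding}), $\pr[A]\le2e^{-cN}$ with $c:=\varepsilon^2/(2K^2)$. Choose $t\in(0,1)$ so small that $M:=\varepsilon\Psi^{-1}(1/t)$ satisfies $M\ge4K$ and $4K\log(1/t)/M\le c/2$. This is possible because $M\ge\varepsilon t^{-1/D}$. Let $n\ge1/t$, let $J$ consist of $\lceil tn\rceil\le2tn$ indices at which $|z_i|$ is smallest, and set
\[
 w:=2|z|+M\one_J.
\]
By convexity $\Psi(M/(2\varepsilon))\le1/(2t)$. Hence $\|M\one_J\|_\Psi\le2\varepsilon$ and $\|w\|_\Psi\le4\varepsilon$.

If $s\ge4KN$, then $W>s$ implies $S_N(w)\ge2Z>s$, and (\ref{eq:transfer}) holds.

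Now let $2\varepsilon N\le s<4KN$. Put $\ell:=\lceil4KN/M\rceil\le N$ and $G:=\{I_1,\ldots,I_\ell\in J\}$. On $G$ we have $S_N(w)\ge4KN>s$. Further, $\pr[G]\ge t^\ell\ge te^{-cN/2}\ge2\pr[A]$ once $N$ exceeds a bound depending only on $t$ and $c$. The choice of $J$ ensures $\ex[Z|G]\le N\|z\|_1\le\varepsilon N$, and so $\pr[Z\le s|G]\ge1/2$. Therefore
\[
 \pr[S_N(w)>s]\,\ge\,\pr[Z>s]+\pr[G\cap\{Z\le s\}]\,\ge\,\pr[Z>s]+\pr[A]\,\ge\,\pr[W>s].\qedhere
\]
\end{proof}

For $x$ as in the lemma and $N=N_n$, monotonicity and cash additivity of $\cR$ yield $-4\varepsilon+\hT_n(-w)\le\hT_n(x)-\overline x\le4\varepsilon+\hT_n(w)$. Thus, for $n$ beyond a bound that does not depend on $x$,
\begin{equation}\label{eq:close}
 |\hT_n(x)-\overline x|\,\le\,4\varepsilon+\sup\{|\hT_n(w)|:\|w\|_\Psi\le4\varepsilon\}.
\end{equation}
We will apply this to the sample $(X_1,\ldots,X_n)$, whose mean is denoted by $\overline X_n$, with $z_i:=X_i\one_{\{|X_i|>K\}}$.

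The implications (a)$\Rightarrow$(b) and (c)$\Rightarrow$(d) are trivial. The rest is shown in four steps.

\medskip
{\em Step 1: (e) implies (c).} Let $\mu\in\cM_1^\psi$ and $\varepsilon\in(0,1)$. By (\ref{eq:moderate}) there is $K$ with $\int\Psi(|x|/\varepsilon)\one_{\{|x|>K\}}\,\mu(dx)<1$. By the strong law of large numbers, almost surely $\|z\|_\Psi\le\varepsilon$ for all large $n$. So (\ref{eq:close}) gives $\limsup_n|\hT_n-\overline X_n|\le4\varepsilon+\omega(4\varepsilon)$ a.s. Now let $\varepsilon\downarrow0$.

\medskip
{\em Step 2: (e) implies (a).} Let $\Theta_0$ be locally uniformly $\psi$-integrating, $\mu_1\in\Theta_0$ and $\eta>0$. Choose $\varepsilon\in(0,1)$ with $4\varepsilon+\omega(4\varepsilon)<\eta$. Then choose $K$ and a neighborhood $V$ of $\mu_1$ in $\Theta_0$ such that $\int\Psi(|x|)\one_{\{|x|>K\}}\,\mu(dx)\le\eta\varepsilon^D$ for $\mu\in V$. By (\ref{eq:moderate}) and Markov's inequality, $\pr^\mu[\|z\|_\Psi>\varepsilon]\le\eta$ for all $\mu\in V$ and all $n$. So by (\ref{eq:close}) there is $n_1$ such that $\pr^\mu[|\hT_n-\overline X_n|>\eta]\le\eta$, and hence
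\[
 \rho_{\rm P}\big(\pr^\mu\circ\hT_n^{-1},\,\pr^\mu\circ\overline X_n^{\,-1}\big)\le\eta,\qquad\mbox{for all }\mu\in V,\ n\ge n_1.
\]
The mean is $\psi$-weakly continuous, since $|x|\le\psi(x)$. Thus $(\overline X_n)$ is $\psi$-robust, and after shrinking $V$ the laws of $\hT_n$ under $\mu\in V$ and under $\mu_1$ have distance at most $3\eta$ for $n\ge n_1$. Remark \ref{rem:basic} takes care of $n<n_1$.

\medskip
{\em Step 3: if (e) fails, then (b) and (d) fail.} Since $\omega$ is nondecreasing, there is $\eta\in(0,1/2)$ with $\omega(\varepsilon)>\eta$ for all $\varepsilon$. Choose $\varepsilon_j>0$ with $\sum_j\varepsilon_j<\eta/8$. There are $n_j\uparrow\infty$ and $x^j\in\R^{n_j}$ with $\|x^j\|_\Psi\le\varepsilon_j$ and $|\hT_{n_j}(x^j)|>\eta$. Replacing $\cR$ by $Y\mapsto-\cR(-Y)$ does not affect (b) and (d). So, passing to a subsequence and to $|x^j|$, we may assume that $\hT_{n_j}(x^j)>\eta$ and $x^j_1\ge x^j_2\ge\cdots\ge0$.

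Let $U_1,U_2,\ldots$ be independent and uniform on $(0,1)$, and set $f_j(u):=x^j_{\lceil n_ju/4\rceil}$. Each index is used on a set of measure at most $4/n_j$. Hence
\begin{equation}\label{eq:small}
 \ex[f_j(U_1)]\le4\varepsilon_j\qquad\mbox{and}\qquad\ex[\Psi(f_j(U_1))]\le4\varepsilon_j.
\end{equation}
Let $U_{(1)}\le\cdots\le U_{(n_j)}$ be the order statistics of $U_1,\ldots,U_{n_j}$. For $4i<n_j$ we have $\pr[U_{(i)}>4i/n_j]\le\pr[B_{n_j,4i/n_j}\le i]\le e^{-9i/8}$, and $\sum_{i\ge1}e^{-9i/8}<1/2$. So with probability at least $1/2$ we have $f_j(U_{(i)})\ge x_i^j$ for all $i$. By symmetry and monotonicity of $\hT_{n_j}$,
\begin{equation}\label{eq:half}
 \pr^\mu[\hT_{n_j}>\eta]\ge1/2\quad\mbox{whenever $\mu$ is the law of $f(U_1)$ with }f\ge f_j.
\end{equation}

Let $\mu_j\in\cM_1^\infty$ be the law of $f_j(U_1)$. By (\ref{eq:small}), $\mu_j\to\delta_0$ weakly and the set $\{\delta_0,\mu_1,\mu_2,\ldots\}$ is locally uniformly $\psi$-integrating. Under $\pr^{\delta_0}$ we have $\hT_n=0$. So by (\ref{eq:half}) the laws of $\hT_{n_j}$ under $\mu_j$ and under $\delta_0$ have Prohorov distance at least $\eta$, and (b) fails.

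Next let $\mu$ be the law of $\sup_jf_j(U_1)$. By (\ref{eq:small}), $\mu$ lies in $\cM_1^\psi$ and has mean less than $\eta/2$. So (\ref{eq:half}) contradicts (d).

\medskip
{\em Step 4: $\ior(T_n)\le1$.} Suppose that $(\hT_n)$ is $\psi_q$-robust on $\cM_1^\infty$ for some $q<1$. Then it is $\psi_1$-robust, and (d) holds. By Remark \ref{rem:basic} the mean would be $\psi_q$-weakly continuous on $\cM_1^\infty$. The measures $(1-1/k)\delta_0+\delta_k/k$ show that it is not.\qed

\subsection{Proof of Theorem \ref{thm:outlier}}

Up to constants, the sample with one nonzero entry is the worst sample in the unit ball.

\begin{lemma}\label{lem:outlier}
Let $\lambda_0\in(0,1]$, $N\ge\lambda_0n$ and $C:=(24+2D)/\lambda_0$. Then, for every $x\in\R^n$ with $\|x\|_\Psi\le1$,
\[
 S_N(|x|)\ \st\ C\,(N+M_nB_{N,1/n}).
\]
\end{lemma}

\begin{proof}
Write $S:=S_N(|x|)$. Since $S\le M_nN$, it suffices to show that
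\begin{equation}\label{eq:goal}
 \pr\big[S>C(N+M_n(k-1))\big]\le\pr[B_{N,1/n}\ge k]\qquad\mbox{for }k=1,\ldots,N.
\end{equation}
Put $\lambda:=N/n$, $r:=\max\{k,\lambda\}\ge1$ and $L:=r/\lambda\ge1$. By (\ref{eq:binomial}), the right-hand side of (\ref{eq:goal}) is at least $(3L)^{-r}$. We split the summands of $S$ at the level $u:=M_nL^{-1/(2D)}$, which depends on $k$.

By (\ref{eq:moderate}) we have $n=\Psi(M_n)\le L^{1/2}\Psi(u)$. So at most $n/\Psi(u)\le L^{1/2}$ entries of $|x|$ exceed $u$. The number $Q$ of summands exceeding $u$ therefore has expectation at most $\lambda L^{1/2}=rL^{-1/2}$. By (\ref{eq:chernoff}) and $8>e^2$,
\[
 \pr[Q\ge8r]\,\le\,\big(e/(8L^{1/2})\big)^{8r}\,\le\,e^{-8r}L^{-r}.
\]
The sum $S'$ of the summands not exceeding $u$ has expectation at most $N$. By (\ref{eq:chernoff}) and $2DL^{1/(2D)}\ge\log L$,
\[
 \pr\big[S'\ge8N+(8+2D)M_nr\big]\,\le\,\exp\big(-(8+2D)\,rL^{1/(2D)}\big)\,\le\,e^{-8r}L^{-r}.
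\]
Now $S\le S'+M_nQ$. Hence $S\le8N+(16+2D)M_nr$ outside an event of probability at most $2e^{-8r}L^{-r}\le(3L)^{-r}$. Finally, $M_n\le n$ gives $M_nr\le M_n(k-1)+\max\{n,N\}\le M_n(k-1)+N/\lambda_0$. This proves (\ref{eq:goal}).
\end{proof}

Condition (e) of Theorem \ref{thm:equivalence}, applied to $x=(\pm\varepsilon M_n,0,\ldots,0)$, implies (\ref{eq:outlier}). Conversely, for $\|x\|_\Psi\le\varepsilon$, Lemma \ref{lem:outlier} yields
\[
 |\hT_n(x)|\,\le\,C\varepsilon+\max_\pm|\cR(\pm C\varepsilon M_nB_{N_n,1/n})|/N_n.
\]
So (\ref{eq:outlier}) implies (e).\qed

\subsection{Proof of Theorem \ref{thm:formula}}

In this subsection $\cR$ is convex. Then $\hT_n$ is convex on $\R^n$, and $\cR(-Y)\ge-\cR(Y)$ and $\cR(cY)\le c\,\cR(Y)$ for $c\in[0,1]$. For an arbitrary sequence $(N_n)$ we set
\[
 \Phi_b(n,t):=\frac{\cR(t^{-b}B_{N_n,t})}{N_n}\,,\qquad b^*:=\sup\Big\{b\ge0:\,\sup_{n\in\N}\,\sup_{1/n\le t\le1}\Phi_b(n,t)<\infty\Big\}.
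\]

\begin{lemma}\label{lem:dyadic}
If $q\ge1$ and $1/q<b^*$, then there are $c,C>0$ such that $|\hT_n(x)|\le C\|x\|_q$ for all $n$ and all $x\in\R^n$ with $\|x\|_q\le c$. If $N_n\to\infty$, then $\ior(T_n)=\min\{1,b^*\}$.
\end{lemma}

\begin{proof}
Let $1/q<b<b^*$, and let $C_0$ be a bound for $\Phi_b$. Since $|\hT_n(x)|\le\hT_n(|x|)$, we may assume $x_1\ge\cdots\ge x_n\ge0$. Then $x_i\le\|x\|_q(n/i)^{1/q}$. For $j\ge0$ with $2^j\le n$, let $v_j$ be the vector whose first $k_j:=\lfloor n2^{-j}\rfloor$ entries equal $2^{jb}$ and whose other entries vanish. Then $\hT_n(v_j)\le\Phi_b(n,k_j/n)\le C_0$. For $n2^{-j-1}<i\le n2^{-j}$ we have $x_i\le\|x\|_q2^{(j+1)/q}$. Thus, coordinatewise,
\[
 x\le\sum\nolimits_ja_jv_j\qquad\mbox{with}\quad a_j:=\|x\|_q\,2^{(j+1)/q-jb}.
\]
Here $\sum_ja_j\le C_1\|x\|_q$ with $C_1$ depending only on $b$ and $q$. If $C_1\|x\|_q\le1$, convexity gives $\hT_n(x)\le C_0C_1\|x\|_q$. This is the first claim. By Theorem \ref{thm:equivalence} it implies $\ior(T_n)\ge\min\{1,b^*\}$.

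Conversely, let $(\hT_n)$ be $\psi_q$-robust for some $q\ge1$, and let $0<b<1/q$. For $t\in[1/n,1]$, let $x$ have $\lceil tn\rceil\le2tn$ entries equal to $t^{-b}$ and all others zero. Then $\Phi_b(n,t)\le\hT_n(x)$ and $\|x\|_q\le2t^{1/q-b}$. By condition (e), there is $t_0>0$ such that $\Phi_b(n,t)\le1$ for $1/n\le t\le t_0$. For $t>t_0$ we have $\Phi_b(n,t)\le t_0^{-b}$. Hence $b^*\ge1/q$. As $\ior(T_n)\le1$, the second claim follows.
\end{proof}

We now verify the properties of $h$. Clearly $h$ is nondecreasing and $h(\theta)\ge\theta$. For $d\ge0$ we have $\cR(s^{-(y-d)}B_{1,s})\le s^d\,\cR(s^{-y}B_{1,s})$, which gives $h(\theta+d)\le h(\theta)+d$. The constant $M/k$ is the average of $k$ random variables distributed as $MB_{1,1/k}$. So $\cR(MB_{1,1/k})\ge M/k$, and hence $h(0)\le1$. In particular, $h$ is finite and continuous, and $h(\theta)\le1+\theta$.

If $\cR$ is $p$-bounded and $y<1/p$, then $\|s^{-y}B_{1,s}\|_p\to0$. Hence $h(0)\ge\beta(\cR)$. Conversely, let $1/q<h(0)$. For $N_n\equiv1$ we have $b^*=h(0)$. So by Lemma \ref{lem:dyadic}, $\cR$ is bounded on the empirical measures of all vectors with $\|x\|_q\le c$. Let $Y\in L^\infty$ with $\|Y\|_q<c$, and let $x_i$ be the $(i/n)$-quantile of $|Y|$. Then $|Y|\st S_1(x)$, and $\|x\|_q^q\le\|Y\|_q^q+\|Y\|_\infty^q/n\le c^q$ for large $n$. Since $|\cR(Y)|\le\cR(|Y|)$, the risk measure $\cR$ is $q$-bounded. Thus $h(0)=\beta(\cR)$.

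From now on let $\beta:=\beta(\cR)>0$ and $N=N_n\asymp n^\gamma$.

\begin{lemma}\label{lem:blowup}
Let $b\in(0,1)$, and suppose that $\Phi_b(n,t)\to\infty$ along a sequence of pairs $(n,t)$ with $1/n\le t\le1$. Then $h(\theta_0)\le b(1+\theta_0)$ for some $\theta_0\ge\theta_\gamma$. If $t=1/n$ along the sequence, one can take $\theta_0=\theta_\gamma$.
\end{lemma}

\begin{proof}
Since $\Phi_b(n,t)\le n$, we have $n\to\infty$ along the sequence. Put $B:=B_{N,t}$, $s:=Nt$ and $\ell:=(6/\beta)\log n$. Then $t^{-b}B\le(Y_1+Y_2)/2$, where
\[
 Y_1:=2t^{-b}(e^2s+\ell)\one_{\{B\ge1\}},\qquad Y_2:=2nN\one_{\{B>e^2s+\ell\}}.
\]
By (\ref{eq:chernoff}), $\pr[Y_2\ne0]\le v:=e^{-\ell}$. Also $2nN\le n^3=v^{-\beta/2}$ for large $n$. Since $\beta/2<h(0)$, the values $\cR(Y_2)$ stay bounded. Convexity now gives $\cR(Y_1)/N\to\infty$.

We have $\cR(Y_1)\le2e^2N+2\ell t^{-b}$. So eventually $\ell t^{-b}\ge N$, and therefore
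\[
 N/n\,\le\,s\,\le\,\ell^{1/b}N^{-(1-b)/b}.
\]
It follows that $s\to0$ and $\log(1/s)\asymp\log n$. Along a subsequence, $\log N/\log(1/s)$ converges to some $\theta_0\in[\theta_\gamma,\infty)$, and $\theta_0=\theta_\gamma$ if $t=1/n$. Then $N=s^{-\theta_0+o(1)}$, $t=s^{1+\theta_0+o(1)}$ and $\ell=s^{o(1)}$. Since $\pr[B\ge1]\le s$, we obtain
\[
 Y_1\ \st\ s^{-b(1+\theta_0)+o(1)}B_{1,s}.
\]
Suppose that $b(1+\theta_0)<h(\theta_0)$. By continuity, $b(1+\theta_0)<h(\theta_1)$ for some $\theta_1\in(0,\theta_0)$. Then $\cR(Y_1)=O(s^{-\theta_1})=o(N)$, a contradiction.
\end{proof}

Let $\iota\le1$ be the right-hand side of (\ref{eq:formula}). By Lemma \ref{lem:dyadic} it remains to prove $b^*=\iota$. Lemma \ref{lem:blowup} shows that $\Phi_b$ is bounded for $0<b<\iota$, so $b^*\ge\iota$.

For the reverse inequality fix $\theta\ge\theta_\gamma$, $y>h(\theta)$ and $b>y/(1+\theta)$. There is a sequence $s\downarrow0$ along which $s^\theta\,\cR(s^{-y}B_{1,s})\to\infty$. Put $n:=\lceil s^{-\theta/\gamma}\rceil$, so that $N\asymp s^{-\theta}$. Put $t:=Cs^{1+\theta}$, where the constant $C\ge1$ is so large that $Nt\ge3s$. The condition $\theta\ge\theta_\gamma$ means $\theta/\gamma\ge1+\theta$, and so $t\ge1/n$. For small $s$ we also have $t\le1$ and $t^{-b}\ge s^{-y}$, and $\pr[B_{N,t}\ge1]\ge s$ by (\ref{eq:binomial}). Hence
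\[
 \Phi_b(n,t)\,\ge\,\cR(s^{-y}B_{1,s})/N\,\longrightarrow\,\infty.
\]
Thus $b^*\le b$, and we conclude that $b^*\le\iota$.\qed

\subsection{Proof of Theorem \ref{thm:onemoment}}

We use a truncation argument of Fuk--Nagaev type \cite{FN}. Let $q$ be as in the theorem, $N=N_n$, $\|x\|_q\le1$, $\xi_j:=|x_{I_j}|$ and $S:=\xi_1+\cdots+\xi_N$. Fix $\tau\in(1/q,1)$ and an integer $r\ge(p+1)/(\tau q-1)$. Let $s\ge15N$, and note that $15>2e^2$.

By (\ref{eq:chernoff}), the sum of those $\xi_j$ that are at most $s^\tau$ reaches $s/2$ with probability at most $\exp(-s^{1-\tau}/2)$. The probability that at least $r$ of the $\xi_j$ exceed $s^\tau$ is at most $(Ns^{-\tau q})^r\le s^{-p-1}$. If neither event occurs and no $\xi_j$ exceeds $s/(2r)$, then $S\le s$. Hence
\[
 \pr[S>s]\,\le\,N\,\pr[2r\xi_1>s]+C_1s^{-p-1},
\]
where $C_1$ depends only on $p$ and $q$. Integrating against $ps^{p-1}\,ds$ over $[15N,\infty)$ gives
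\[
 \|(S-15N)^+\|_p^p\,\le\,N\,\ex\big[(2r\xi_1)^p\one_{\{2r\xi_1>15N\}}\big]+pC_1.
\]
If $q=p+1$, the first term on the right is at most $\ex[(2r\xi_1)^{p+1}]\le(2r)^{p+1}$. If $n^{1/q}=o(N)$, it vanishes for large $n$, because $\xi_1\le n^{1/q}$. In both cases $\|(S-15N)^+\|_p\le C_2$ for all large $n$, uniformly in $x$.

By scaling, $\|x\|_q\le\varepsilon$ implies $\|(S_N(|x|)-15\varepsilon N)^+\|_p\le C_2\varepsilon$. For small $\varepsilon$, (\ref{eq:pbounded}) then yields $|\hT_n(x)|\le15\varepsilon+C/N_n$. Thus $\omega(\varepsilon)\le15\varepsilon$, and Theorem \ref{thm:equivalence} applies.\qed

\end{document}
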